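\documentclass[11pt, oneside, reqno]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem*{thm*}{Main Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\VERT}{Vert}
\DeclareMathOperator{\Lift}{Lift}
\DeclareMathOperator{\sign}{sign}

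\begin{document}

\title{On Finding a Globally Closest Zonotope to a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P\subset\R^d$ be a polytope with $m$ vertices, and let $d_P(Z)$ be its Hausdorff distance to a zonotope $Z$ with $n$ generators. Torres described $d_P$ near generic zonotopes and used this description to search for critical points. We extend the local theory to arbitrary zonotopes and then pass from local to global optimization. Optimality among all zonotopes is a polyhedral feasibility condition, and some optimal zonotope has $O(m^{d-1})$ generators. For fixed $d$ and any $n$ above this threshold, we minimize $d_P$ globally to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$. For arbitrary $n$, we give a fully polynomial approximation scheme when $d=2$, and we prove that every approximation ratio below $3/2$ is NP-hard when $d\ge3$.
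\end{abstract}

\maketitle

Let $\ZZ_n=\ZZ_n(\R^d)$ be the set of Minkowski sums of at most $n$ segments in $\R^d$, the zonotopes of rank at most $n$. Fix a polytope $P\subset\R^d$ with vertices $p_1,\dots,p_m$, and let $B$ be the Euclidean unit ball. The Hausdorff distance from $P$ to a zonotope $Z$ is
\[ d_P(Z)=\min\{r\ge0 : Z\subset P+rB,\ P\subset Z+rB\}. \]
We study the quantities
\[ \delta_n(P)=\inf_{Z\in\ZZ_n}d_P(Z),\qquad \delta(P)=\inf_n\delta_n(P), \]
and the zonotopes that attain them.

As a function of the generators, $d_P$ is neither smooth nor convex. In Section \ref{sec:local} we will compute its first-order behavior at every zonotope other than $P$, however degenerate. In Section \ref{sec:cone} we will give a linear program that decides whether $d_P(Z)=\delta(P)$.

In Section \ref{sec:alg} we will minimize $d_P$ globally, in polynomial time for fixed $d$, whenever $n$ exceeds an explicit polynomial in $m$. Section \ref{sec:complexity} treats smaller $n$, where the answer depends on the dimension.

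\section{Motivation and Previous Work}

Replacing a polytope by a nearby zonotope is a step in collision detection \cite{GNZ03}, in order reduction for reachable sets \cite{YS18}, and in the compression of ReLU networks \cite{MSRM22}. The closest work to ours is that of Torres \cite{Tor24}, who studied $d_P$ under two \emph{locality conditions}:
\begin{enumerate}
\item the generators of $Z$ are in general position;
\item the vertices of each of $P$ and $Z$ are \emph{Hausdorff stable}, meaning that small motions do not change the face of the other polytope onto which they project.
\end{enumerate}
Under these conditions, $d_P$ is locally a maximum of finitely many explicit differentiable functions \cite[Theorem 4.7]{Tor24}. The interior of a polyhedral \emph{feasibility cone} then consists of descent directions \cite[Proposition 5.1]{Tor24}. If every pair of points achieving the distance uses a vertex of $Z$, this interior is empty exactly at local minima \cite[Corollary 5.5]{Tor24}. These results lead to a subgradient method, which comes with no bound on how far its output is from the global minimum.

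Other work treats neighboring problems. K\"onig \cite{Kon14} studied the complexity of evaluating the Hausdorff distance, and Deza and Pournin \cite{DP19} showed how to decide whether $P$ is itself a zonotope. Sadraddini and Tedrake \cite{ST19} approach order reduction through an upper bound on the Hausdorff distance. Sparsification theorems such as \cite{Mat96,RR26} give worst-case bounds when the target is already a zonotope, without comparing to the optimum for the given target. In the plane, Lopez and Reisner \cite{LR05} gave approximation schemes for inner and outer polygons with no symmetry constraint. Guibas, Nguyen and Zhang \cite{GNZ03} approximate the shortest enclosing zonotope by a linear program over a net of generator directions; see \cite{vD26} for a recent application. With such a net, both the running time and the bound on the rank grow as powers of the inverse accuracy.

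Our contribution is the following. Throughout, $d\ge2$ is fixed and implied constants may depend on it. In algorithmic statements $P$ is given by rational vertices, and time is measured in bit operations. Set
\begin{equation}\label{eq:N}
N=\sum_{i=0}^{d-1}\binom{dm-1}{i}=O(m^{d-1}).
\end{equation}

\begin{thm*}
The following hold with no genericity assumption on $P$ or $Z$.
\begin{enumerate}
\item[(a)] Near any $Z\ne P$, the function $d_P$ agrees up to a quadratic error with an explicit max--min of affine functions. If the generators of $Z$ are in general position, then $d_P$ is locally a maximum of finitely many $C^1$ functions (Theorem \ref{thm:local}).
\item[(b)] The equality $d_P(Z)=\delta(P)$ is equivalent to the feasibility of a linear program, and can be decided exactly in polynomial time (Theorem \ref{thm:global}, Corollary \ref{cor:lp}).
\item[(c)] If $n\ge N$, then $\delta_n(P)=\delta(P)$. Moreover, one can find $Z\in\ZZ_n$ with $d_P(Z)\le\delta_n(P)+\eta$ in time polynomial in the length of $P$ and $\log(1/\eta)$ (Proposition \ref{prop:rank}, Theorem \ref{thm:alg}).
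\item[(d)] Let $n\ge1$ be part of the input. For $d=2$, minimizing $d_P$ over $\ZZ_n$ has a fully polynomial approximation scheme. For each $d\ge3$, approximating $\delta_n(P)$ within any fixed ratio below $3/2$ is NP-hard (Theorems \ref{thm:plane} and \ref{thm:hard}).
\end{enumerate}
\end{thm*}

Parts (a), (b) and (c) correspond to the local formula, the feasibility test and the algorithm of \cite{Tor24}. Part (d) shows that some lower bound on $n$ is needed in (c) when $d\ge3$, unless $\mathrm{P}=\mathrm{NP}$. The algorithm in (c) is a complexity result: it uses the ellipsoid method, and its exponent grows with $d$.

Several of our tools are borrowed. Part (a) is a quantitative form of Danskin's differentiation of a minimum \cite{Dan67}, obtained from Hoffman's error bound \cite{Hof52}. Part (b) adapts Kolmogorov's criterion for best uniform approximation \cite{Che66}. Other ideas come from two-layer ReLU networks, of which support functions of zonotopes are examples. Grouping neurons by the regions of a hyperplane arrangement is used by Pilanci and Ergen \cite{PE20}, and the effect of spare neurons on local minima and valleys is studied in \cite{HV17,VBB19}. Froese and Hertrich \cite{FH23} proved that training such networks is NP-hard in fixed dimension, with output weights of both signs, which zonotopes do not allow. Our hardness proof instead builds on the reduction of Kratsch, Philip and Ray \cite{KPR13} from vertex cover to covering points by lines.

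Sections \ref{sec:zono} and \ref{sec:haus} contain the preliminaries and the rank bound. The remaining four sections treat (a), (b), (c) and (d) in order.

\section{The Space of Zonotopes}
\label{sec:zono}

Let $I^n=[-1,1]^n$. We identify a tuple $A=(c,g_1,\dots,g_n)$ of vectors in $\R^d$ with the affine map $A(x)=c+\sum_ix_ig_i$, and we write
\[ Z(A)=A(I^n)=c+\sum_{i=1}^n[-g_i,g_i]. \]
These parameters differ from those of \cite{Tor24} by a linear change of variables. Generators may be zero or parallel. They are in \emph{general position} if any $d$ or fewer of them are linearly independent. For $q\in Z(A)$, the polytope $\Lift(q)=\{x\in I^n:A(x)=q\}$ is the set of \emph{lifts} of $q$.

We write $|\cdot|$ for the Euclidean norm and $\be_i$ for the standard basis vectors. We put $\|A\|=|c|+\sum_i|g_i|$, so that $|A(x)|\le\|A\|$ on $I^n$. The support function of a compact convex set $K$ is $h_K(u)=\max_{x\in K}\ip xu$. In particular,
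\[ h_{Z(A)}(u)=\ip cu+\sum_i|\ip{g_i}u|. \]

In fixed dimension, the following can be computed exactly in polynomial time (see \cite{Ede87}): the regions of a hyperplane arrangement, the vertices of a zonotope together with vectors exposing them, and the faces of a convex hull. By trying all faces, one also obtains the nearest point $\Pi(x,K)$ of a polytope $K$ to a point $x$. We use these facts without further comment.

Given $y=(y_1,\dots,y_k)$ in $(\R^d)^k$, replace any zero $y_j$ by $\be_1$ and consider the hyperplanes $y_j^\perp$. Each open region of this arrangement has a sign vector $\sigma\in\{\pm1\}^k$. Let $T(y)$ be the set of these sign vectors with $\sigma_1=1$. Schl\"afli's bound on the number of regions (see \cite{Cov65}) gives
\begin{equation}\label{eq:regions}
|T(y)|\le\sum_{i=0}^{d-1}\binom{k-1}{i}.
\end{equation}

\begin{lem}\label{lem:merge}
Let $Z$ be a zonotope with center $c$, and let $y\in(\R^d)^k$. There are vectors $g_\sigma$, for $\sigma\in T(y)$, such that $Z'=c+\sum_\sigma[-g_\sigma,g_\sigma]$ is contained in $Z$ and the points $z_j=c+\sum_\sigma\sigma_jg_\sigma$ of $Z'$ satisfy $\ip{y_j}{z_j}=h_Z(y_j)$ for all $j$.
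\end{lem}
\begin{proof}
After changing signs, each generator $g_i$ of $Z$ lies in the closure of a region with $\sigma\in T(y)$. Assign it to one such $\sigma$, so that $\sigma_j\ip{y_j}{g_i}=|\ip{y_j}{g_i}|$ for all $j$. Let $g_\sigma$ be the sum of the generators assigned to $\sigma$. The triangle inequality gives $h_{Z'}\le h_Z$, and $\ip{y_j}{z_j}=\ip{y_j}c+\sum_i|\ip{y_j}{g_i}|=h_Z(y_j)$.
\end{proof}

\begin{prop}\label{prop:compress}
For any zonotope $Z$ and any $q_1,\dots,q_m\in Z$, there is $Z'\in\ZZ_N$ with $\{q_1,\dots,q_m\}\subset Z'\subset Z$. For rational data, $Z'$ can be found in polynomial time.
\end{prop}
\begin{proof}
We may assume that $Z$ is not a point. Each $q_j$ lies on a segment from the center $c$ to a proper face of $Z$, and this face has dimension at most $d-1$. By Carath\'eodory's theorem, $q_j$ is in the convex hull of $c$ and $d$ vertices of $Z$, with repetition allowed. We can find these by trying all $d$-tuples.

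Choose vectors $y_1,\dots,y_{dm}$ exposing the $dm$ selected vertices, and apply Lemma \ref{lem:merge}. Each $z_j$ maximizes $y_j$ over $Z$, so it is the corresponding vertex. Thus $Z'$ contains $c$ and all selected vertices, and hence every $q_j$. By \eqref{eq:regions}, it has at most $N$ generators.
\end{proof}

\section{The Hausdorff Distance}
\label{sec:haus}

We abbreviate $d_P(Z(A))$ to $d_P(A)$ and use two standard expressions for it:
\begin{align}
d_P(A)&=\max\Big(\max_{e\in\{\pm1\}^n}\dist(A(e),P),\ \max_{p\in\VERT(P)}\dist(p,Z(A))\Big),\label{eq:vert}\\
d_P(A)&=\max_{|u|=1}|h_{Z(A)}(u)-h_P(u)|.\label{eq:supp}
\end{align}
Each term of \eqref{eq:vert} is $1$-Lipschitz in $A$. The sublevel sets of $d_P$ are bounded, since $c\pm g_i\in Z(A)$. Therefore $\delta_n(P)$ is attained. By \eqref{eq:supp}, the function $t\mapsto d_P((1-t)Z+tY)$ is convex on $[0,1]$. A Minkowski combination needs the generators of both $Z$ and $Y$, so this convexity is only useful if the rank can be brought back down.

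\begin{prop}\label{prop:rank}
If $n\ge N$, then $\delta_n(P)=\delta(P)$. If $n\ge2N$, then every $A$ is joined to a global minimizer by a continuous path in parameter space along which $d_P$ does not increase.
\end{prop}
\begin{proof}
Given a zonotope $Z$ of any rank, apply Proposition \ref{prop:compress} to the points $q_j=\Pi(p_j,Z)$. Passing from $Z$ to $Z'\subset Z$ preserves each $\dist(p_j,Z)$ and does not increase $\max_{z\in Z}\dist(z,P)$. Hence $d_P(Z')\le d_P(Z)$, which proves the first claim.

For the second, note that $Z'$ is obtained by repeatedly replacing a pair of generators $(g,g')$ by $(g\pm g',0)$. Along the path $(g\pm tg',(1-t)g')$, $0\le t\le1$, the zonotope shrinks monotonically and contains $Z'$. So $d_P$ does not increase, for the same reason as above. At the end at least $N$ generators are zero. We use them to follow $(1-t)Z'+tZ^*$, where $Z^*\in\ZZ_N$ is optimal. On this last segment $d_P$ is convex and is smallest at $t=1$, so it is nonincreasing.
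\end{proof}

The next two sections use the following record of where the distance is achieved.

\begin{defn}\label{def:active}
Let $Z=Z(A)$ and suppose $r=d_P(Z)>0$. The \emph{active vertices} are
\[ E=\{e\in\{\pm1\}^n:\dist(A(e),P)=r\},\qquad V=\{p\in\VERT(P):\dist(p,Z)=r\}. \]
For $e\in E$ and $p\in V$, put
\[ w_e=\frac{A(e)-\Pi(A(e),P)}r,\qquad q_p=\Pi(p,Z),\qquad u_p=\frac{p-q_p}r. \]
The \emph{active directions} are the unit vectors in $W=\{w_e:e\in E\}$ and $U=\{u_p:p\in V\}$.
\end{defn}

\begin{lem}\label{lem:active}
On the unit sphere, $h_Z-h_P$ equals $r$ exactly on $W$ and equals $-r$ exactly on $U$. Every element of $W$ is $w_e$ for some $e$ such that $A(e)$ is a vertex of $Z$.
\end{lem}
\begin{proof}
The point $q_p$ maximizes $u_p$ over $Z$, so $h_P(u_p)-h_Z(u_p)\ge\ip{p-q_p}{u_p}=r$. Equality follows from \eqref{eq:supp}. Conversely, suppose $h_P(u)-h_Z(u)=r$, and let $p$ be a vertex of $P$ maximizing $u$. With $q=\Pi(p,Z)$ we have $r\le\ip{p-q}u\le|p-q|\le r$. Hence $p\in V$ and $u=u_p$. Exchanging the roles of $P$ and $Z$ gives the claims about $W$.
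\end{proof}

\section{Local Theory of $d_P$ at Arbitrary Zonotopes}
\label{sec:local}

The local formula of \cite{Tor24} follows each boundary point of $Z$ through its unique lift. At a degenerate zonotope the lifts form a polytope, and the best lift depends on the perturbation. We first expand the terms of \eqref{eq:vert} one at a time. A perturbation $\Delta$ of $A$ is again viewed as an affine map, and the constants in $O(\|\Delta\|^2)$ depend on $A$ and $P$.

\begin{lem}\label{lem:expand}
Let $A$ be arbitrary, let $r>0$, and let $u,w$ be unit vectors. The following hold as $\Delta\to0$.
\begin{enumerate}
\item If $e\in\{\pm1\}^n$ and $A(e)-\Pi(A(e),P)=rw$, then
\[ \dist((A+\Delta)(e),P)=r+\ip w{\Delta(e)}+O(\|\Delta\|^2). \]
\item If $p\in\VERT(P)$, $q=\Pi(p,Z(A))$ and $p-q=ru$, then
\[ \dist(p,Z(A+\Delta))=r+\min_{x\in\Lift(q)}\ip{-u}{\Delta(x)}+O(\|\Delta\|^2). \]
\end{enumerate}
\end{lem}
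\begin{proof}
For any vector $v$ we have
\begin{equation}\label{eq:sqrt}
|rw+v|\le r+\ip wv+|v|^2/(2r).
\end{equation}
Taking $v=\Delta(e)$ gives the upper bound in (1). The hyperplane through $\Pi(A(e),P)$ with outer normal $w$ supports $P$, which gives the lower bound $r+\ip w{\Delta(e)}$.

In (2), a lift $x$ of $q$ satisfies $p-(A+\Delta)(x)=ru-\Delta(x)$. So the upper bound follows from \eqref{eq:sqrt} with $u$ in place of $w$. For the lower bound we use Hoffman's theorem \cite{Hof52}: the distance to the solution set of a feasible linear system is at most a constant times the violation of the system. It gives a constant $H$ such that, for every $x\in I^n$, there is $x'\in\Lift(q)$ with $\|x-x'\|_\infty\le H|v|$, where $v=A(x)-q$. Since $q$ is the nearest point to $p$, we have $\ip uv\le0$. Therefore
\begin{align*}
|p-(A+\Delta)(x)|^2&=r^2-2r\ip uv-2r\ip u{\Delta(x)}+|v+\Delta(x)|^2\\
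&\ge r^2-2r\ip u{\Delta(x')}+|v|^2-2(1+rH)|v|\,\|\Delta\|\\
&\ge r^2-2r\ip u{\Delta(x')}-(1+rH)^2\|\Delta\|^2.
\end{align*}
Minimizing over $x$ and taking square roots finishes the proof.
\end{proof}

\begin{thm}\label{thm:local}
Let $A$ be any parameter with $r=d_P(A)>0$. Then
\[ d_P(A+\Delta)=r+D_A(\Delta)+O(\|\Delta\|^2), \]
where, in the notation of Definition \ref{def:active},
\begin{equation}\label{eq:D}
D_A(\Delta)=\max\Big(\max_{e\in E}\ip{w_e}{\Delta(e)},\ \max_{p\in V}\ \min_{x\in\VERT(\Lift(q_p))}\ip{-u_p}{\Delta(x)}\Big).
\end{equation}
If the generators of $A$ are in general position, then each $\Lift(q_p)$ is a single point. In that case $d_P$ is, near $A$, the maximum of the terms of \eqref{eq:vert} indexed by $E$ and $V$, and each of these terms is $C^1$.
\end{thm}
\begin{proof}
By continuity, only the terms indexed by $E$ and $V$ can achieve the maximum in \eqref{eq:vert} near $A$. Lemma \ref{lem:expand} now gives the expansion, since a linear function on $\Lift(q_p)$ is minimized at a vertex.

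Suppose that the generators are in general position. Let $p\notin Z(A)$, $q=\Pi(p,Z(A))$ and $u=(p-q)/|p-q|$. As $q$ maximizes $u$, every lift $x$ of $q$ has $x_i=\sign\ip{g_i}u$ whenever $\ip{g_i}u\ne0$. The other generators lie in $u^\perp$, so there are at most $d-1$ of them and they are independent. Thus the remaining coordinates of $x$ are determined by $q$.

General position is an open condition, so the same holds for all $A'$ near $A$. By Lemma \ref{lem:expand}, each active term is differentiable at $A'$. For $p\in V$, the lift is the unique minimizer of $|p-A'(x)|$ over the compact set $I^n$, so it depends continuously on $A'$. The projection onto $P$ is also continuous. Hence the derivatives in Lemma \ref{lem:expand} are continuous.
\end{proof}

So Hausdorff stability is not needed for $d_P$ to be a maximum of differentiable functions. Without general position, the inner minimum in \eqref{eq:D} cannot be avoided.

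\begin{exmp}
Let $P=[-2,2]\times[-1,1]$ and $A_t=(0,\be_1,\be_2,t\be_1)$. Then $d_P(A_t)=1-|t|$ for $|t|\le1$. A finite maximum of differentiable functions has a convex directional derivative, so $d_P$ is not of that form near $A_0$.
\end{exmp}

\section{Feasibility Cones and Global Optimality}
\label{sec:cone}

We keep the notation of Definition \ref{def:active}. For each choice $\xi=(x_p)_{p\in V}$ of a vertex $x_p$ of every $\Lift(q_p)$, define the open polyhedral cone
\[ \mathcal C_\xi=\{\Delta:\ \ip{w_e}{\Delta(e)}<0\ \ \forall e\in E,\quad \ip{u_p}{\Delta(x_p)}>0\ \ \forall p\in V\}. \]
Formula \eqref{eq:D} immediately gives the following.

\begin{cor}
The directional derivative of $d_P$ at $A$ is negative exactly on $\bigcup_\xi\mathcal C_\xi$. In particular, all the cones $\mathcal C_\xi$ are empty at a local minimum.
\end{cor}

Under the locality conditions there is only one $\xi$, and $\mathcal C_\xi$ is the interior of the feasibility cone of \cite{Tor24}. These cones only record motions of the existing generators. If we also let new generators grow from zero, the first-order test becomes sufficient, and it certifies a global minimum.

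\begin{thm}\label{thm:global}
Let $Z=Z(A)\in\ZZ_n$ have $r=d_P(Z)>0$, and let $k=|U|+|W|$. The following are equivalent.
\begin{enumerate}
\item $d_P(Z)=\delta(P)$.
\item The parameter obtained from $A$ by appending $k$ zero generators is a local minimum of $d_P$.
\item There are nonnegative weights $(\alpha_u)_{u\in U}$ and $(\beta_w)_{w\in W}$, of total sum $1$, such that $\sum_u\alpha_uu=\sum_w\beta_ww$ and the function
\[ \phi(v)=\sum_{w\in W}\beta_w|\ip wv|-\sum_{u\in U}\alpha_u|\ip uv| \]
is nonnegative on $\R^d$ and vanishes at $g_1,\dots,g_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (1) implies (2).

Assume (2). For a function $f$ on the sphere, let $\rho(f)\in\R^k$ have entries $f(w)$ for $w\in W$ and $-f(u)$ for $u\in U$. Let $C$ be the convex cone generated by $-\rho(h_Z)$ and by the vectors $\rho(\ip v\cdot)$ and $\rho(|\ip v\cdot|)$ for $v\in\R^d$.

Suppose that $C$ contains a vector with all entries negative. By Carath\'eodory's theorem for cones, it is a nonnegative combination of at most $k$ of the generating vectors. So it equals $\rho(f)$ with $f=h_Y-sh_Z$, where $Y\in\ZZ_k$ and $s\ge0$. For small $t>0$, the zonotope $Z_t=(1-ts)Z+tY$ satisfies
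\[ h_{Z_t}-h_P=(h_Z-h_P)+tf. \]
The function $f$ is negative near $W$ and positive near $U$. Outside these neighborhoods, $|h_Z-h_P|$ is bounded away from $r$ by Lemma \ref{lem:active}. Hence $d_P(Z_t)<r$ for all small $t>0$. The $n+k$ generators and the center of $Z_t$ tend to those in (2), a contradiction.

We can therefore separate $C$ from the open negative orthant. This gives nonnegative weights of total sum $1$ such that the functional
\[ \Lambda(f)=\sum_w\beta_wf(w)-\sum_u\alpha_uf(u) \]
is nonnegative on $-h_Z$, on all linear functions, and on all the functions $|\ip v\cdot|$. The last two conditions say that $\sum\alpha_uu=\sum\beta_ww$ and $\phi\ge0$. The first then says that $\sum_i\phi(g_i)\le0$. This proves (3).

Finally, assume (3) and define $\Lambda$ in the same way. Then $\Lambda(h_Y)\ge0$ for every zonotope $Y$, and $\Lambda(h_Z)=0$. By \eqref{eq:supp} and Lemma \ref{lem:active},
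\[ d_P(Y)\ge\Lambda(h_Y-h_P)\ge\Lambda(h_Z-h_P)=r. \qedhere \]
\end{proof}

\begin{cor}\label{cor:lp}
Condition (3) is a linear feasibility problem with $k$ variables and $O(n+k+|W|^{d-1})$ constraints. For rational $P$ and $A$, one can decide in polynomial time whether $d_P(A)=\delta(P)$.
\end{cor}
\begin{proof}
The hyperplanes $w^\perp$, for $w\in W$, and the coordinate hyperplanes divide $\R^d$ into pointed cones. On each cone $\phi$ is concave and positively homogeneous. So it is enough to require $\phi\ge0$ on the extreme rays, of which there are at most $2\binom{|W|+d}{d-1}$ in all.

If $r=0$ there is nothing to decide. Otherwise, the vectors $ru$ and $rw$ are rational, and by Lemma \ref{lem:active} they can be computed from the vertices of $P$ and $Z$. Using them in place of $u$ and $w$ does not change condition (3).
\end{proof}

\begin{exmp}
Let $P$ be the regular tetrahedron whose vertices are the points of $\{\pm1\}^3$ with coordinate product $1$, and let $Z=[-\frac23,\frac23]^3$. Then $r=1/\sqrt3$, the set $U$ consists of the four vertex directions of $P$, and $W=-U$. Giving every direction the weight $\frac18$ satisfies (3), with $\phi\equiv0$. Thus no zonotope of any rank is closer to $P$ than this cube.
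\end{exmp}

\section{Optimizing $d_P$ Globally}
\label{sec:alg}

Proposition \ref{prop:rank} leaves us with a non-convex problem in $d(N+1)$ variables. We will replace it by a convex problem whose variables are $m$ points of the zonotope, one for each vertex of $P$. The generators then appear only inside an oracle.

\subsection{Oracles and the ellipsoid method}

Call a compact convex set $K\subset\R^\ell$ \emph{centered} if we are given rational $a$ and $0<\rho\le R$ such that $K$ lies between the balls of radii $\rho$ and $R$ about $a$. A \emph{linear oracle} for $K$ takes a rational vector $y$ and a rational $\eta>0$, and returns a rational $x\in K$ with $\ip yx\ge h_K(y)-\eta$.

\begin{prop}[{\cite[Sections 4.3 and 4.4]{GLS88}}]\label{prop:gls}
Let $K$ be a centered convex set, given by a membership test or by a linear oracle. Let $f:\R^\ell\to\R$ be a convex function with a known Lipschitz constant, which can be evaluated to any precision. There is a deterministic oracle-polynomial algorithm that, given a rational $\eta>0$, returns a rational $x\in K$ with $f(x)\le\min_Kf+\eta$.
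\end{prop}

Here $\eta$ is written in binary. In \cite{GLS88} the result is stated in weak form: the output lies within some $\epsilon$ of $K$, and is compared only with points at depth $\epsilon$ in $K$. Contracting toward $a$ by the factor $1-\epsilon/\rho$ moves the output into $K$, and moves a true minimizer to depth $\epsilon$. A sufficiently small $\epsilon$ of polynomial length therefore gives the form above.

\subsection{A convex reformulation}

After a rational translation and scaling, we may assume that $0\in P\subset B$. Then $\delta(P)\le d_P(\{0\})\le1$.

\begin{defn}
Let $x=(q_1,\dots,q_m,t)\in(\R^d)^m\times[0,d+2]$. A \emph{witness} for $x$ is a zonotope $Z$, of any rank, such that
\[ \{q_1,\dots,q_m\}\subset Z\subset P+tB. \]
Let $\mathcal K\subset\R^{dm+1}$ be the set of points that have a witness, and put
\[ f(x)=\max\big(t,|p_1-q_1|,\dots,|p_m-q_m|\big). \]
\end{defn}

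\begin{lem}\label{lem:K}
The set $\mathcal K$ is compact and convex. It contains the unit ball about $a=(0,\dots,0,d+1)$, and $[-1,1]^d$ is a witness for every point of that ball. Any witness $Z$ for $x$ satisfies $d_P(Z)\le f(x)$, and $\min_{\mathcal K}f=\delta(P)$.
\end{lem}
\begin{proof}
If $Z$ and $Z'$ are witnesses for $x$ and $x'$, then $(1-\lambda)Z+\lambda Z'$ is a witness for $(1-\lambda)x+\lambda x'$. So $\mathcal K$ is convex. It is bounded because $|q_j|\le d+3$. It is closed because, by Proposition \ref{prop:compress}, witnesses can be chosen with $N$ generators and bounded parameters. The claim about the ball follows from $[-1,1]^d\subset dB\subset P+dB$.

The bound $d_P(Z)\le f(x)$ follows from \eqref{eq:vert}. Taking an optimal $Z$, with $q_j=\Pi(p_j,Z)$ and $t=\delta(P)$, gives a point of $\mathcal K$ where $f=\delta(P)$.
\end{proof}

The definition of $\mathcal K$ does not suggest a membership test, since we do not know which lifts the points $q_j$ should have. A linear objective removes this difficulty, because it determines the lifts.

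\begin{prop}\label{prop:oracle}
The set $\mathcal K$ has a polynomial-time linear oracle, which also returns a rational witness for each of its answers.
\end{prop}
\begin{proof}
Let the objective be $\sum_j\ip{y_j}{q_j}+st$. Compute $T=T(y_1,\dots,y_m)$, which has $O(m^{d-1})$ elements, and set
\[ \mathcal K_y=\Big\{\big(c,(g_\sigma)_{\sigma\in T},t\big):\ 0\le t\le d+2,\ \ c+\sum_\sigma[-g_\sigma,g_\sigma]\subset P+tB\Big\}. \]
This set is closed and convex, since the containment asks that each of the points $c+\sum\pm g_\sigma$ lie within distance $t$ of $P$. On it we have $|c|,|g_\sigma|\le d+3$. It contains the ball of radius $1/(|T|+1)$ about $(0,\dots,0,d+1)$, where the zonotope lies in $B$ and $t\ge1$. So $\mathcal K_y$ is centered. Membership can be tested exactly in polynomial time, by listing the vertices of the zonotope and comparing their squared distances to $P$ with $t^2$.

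Consider the linear map
\[ \pi(c,(g_\sigma),t)=(z_1,\dots,z_m,t),\qquad z_j=c+\sum_{\sigma\in T}\sigma_jg_\sigma. \]
It sends $\mathcal K_y$ into $\mathcal K$, with $c+\sum_\sigma[-g_\sigma,g_\sigma]$ as a witness. Conversely, let $(q_1,\dots,q_m,t)\in\mathcal K$ have witness $Z$. Lemma \ref{lem:merge} gives a point of $\mathcal K_y$ with the same $t$ and with
\[ \ip{y_j}{z_j}=h_Z(y_j)\ge\ip{y_j}{q_j}\qquad\text{for all }j. \]
Hence the objective has the same maximum over $\pi(\mathcal K_y)$ as over $\mathcal K$. We maximize its composition with $\pi$ over $\mathcal K_y$ by Proposition \ref{prop:gls}, and return the image of the result together with its zonotope.
\end{proof}

\subsection{The algorithm}

Minimizing $f$ over $\mathcal K$ gives the optimal distance. Algorithm \ref{alg:global} also recovers a zonotope, by combining the witnesses that the oracle produced along the way.

\begin{algorithm}
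\caption{Global Minimization of $d_P$}
\label{alg:global}
\begin{algorithmic}[1]
\Require A rational polytope $P$ with $0\in P\subset B$, and a rational $\eta>0$.
\Ensure A zonotope $Z'\in\ZZ_N$ with $d_P(Z')\le\delta(P)+\eta$.
\State Start a list with the points $a\pm\be_i\in\R^{dm+1}$, each with witness $[-1,1]^d$.
\State Minimize $f$ over $\mathcal K$ to accuracy $\eta$ by Proposition \ref{prop:gls}, using the oracle of Proposition \ref{prop:oracle}, the center $a$, and radii $\rho=1/(dm+1)$, $R=(m+1)(d+3)$. Add every oracle answer and its witness to the list. Let $x=(q_1,\dots,q_m,t)$ be the output.
\State Write $x=\sum_l\lambda_lx^l$ as a convex combination of listed points.
\State $Z\gets\sum_l\lambda_lZ^l$, where $Z^l$ is the witness for $x^l$.
\State Return the zonotope $Z'$ given by Proposition \ref{prop:compress} for $Z$ and $q_1,\dots,q_m$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
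For fixed $d$, Algorithm \ref{alg:global} returns a rational $Z'\in\ZZ_N$ with $d_P(Z')\le\delta(P)+\eta$, in time polynomial in the length of $P$ and $\log(1/\eta)$. In particular, $Z'$ is within $\eta$ of the global minimum of $d_P$ on $\ZZ_n$ for every $n\ge N$.
\end{thm}
\begin{proof}
We may take $\eta$ to be a power of $1/2$. The function $f$ is convex and $1$-Lipschitz. By Lemma \ref{lem:K} and Propositions \ref{prop:gls} and \ref{prop:oracle}, step 2 takes polynomial time and gives $f(x)\le\delta(P)+\eta$. In particular, the list has polynomial length.

We must show that step 3 is possible. Let $\mathcal K'\subset\mathcal K$ be the convex hull of the listed points. It contains the points $a\pm\be_i$, so it is centered with the same $a$, $\rho$ and $R$. Every oracle answer in step 2 lies in $\mathcal K'$, and $h_{\mathcal K'}\le h_{\mathcal K}$. So each answer is also a correct answer of a linear oracle for $\mathcal K'$. The algorithm of Proposition \ref{prop:gls} is deterministic and sees the set only through these data. Step 2 is therefore also a valid run on $\mathcal K'$, and its output $x$ lies in $\mathcal K'$. Linear programming now finds the weights $\lambda_l$.

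The zonotope $Z$ is a witness for $x$ and has polynomial length. By Proposition \ref{prop:compress}, $Z'$ is also a witness for $x$. Hence $d_P(Z')\le f(x)\le\delta(P)+\eta$.
\end{proof}

Fewer generators suffice if a small relative error is allowed.

\begin{cor}\label{cor:few}
For $0<\epsilon\le1$, one can find a zonotope $Z$ of rank $O\big((m\epsilon^{-(d-1)/2})^{\lfloor d/2\rfloor}\big)$ with $d_P(Z)\le(1+\epsilon)(\delta(P)+\eta)$, in time polynomial in the length of $P$, $1/\epsilon$ and $\log(1/\eta)$. In $\R^3$ the rank is $O(m/\epsilon)$.
\end{cor}
\begin{proof}
Take $x=(q_1,\dots,q_m,t)$ and its witness $c+\sum_i[-g_i,g_i]$ from Algorithm \ref{alg:global}, and write $q_j=c+\sum_ix_{ji}g_i$ with $|x_{ji}|\le1$. A net on the sphere with mesh of order $\sqrt\epsilon$ gives a rational polytope $B_\epsilon$ with $v=O(\epsilon^{-(d-1)/2})$ vertices and $B\subset B_\epsilon\subset(1+\epsilon)B$.

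The polytope $Q=P+\max(t,\eta)B_\epsilon$ contains the witness and has at most $mv$ vertices. By the Upper Bound Theorem \cite{Zie95}, it has $F=O((mv)^{\lfloor d/2\rfloor})$ facets. Consider the system in the unknowns $\lambda_i\ge0$ given by
\[ \sum_i\lambda_ix_{ji}g_i=q_j-c,\qquad \sum_i\lambda_i|\ip w{g_i}|=\sum_i|\ip w{g_i}|, \]
for all $j$ and all facet normals $w$ of $Q$. It has the solution $\lambda\equiv1$, so we can compute a basic solution with at most $dm+F$ nonzero entries. The zonotope with center $c$ and generators $\lambda_ig_i$ contains every $q_j$ and lies in $Q$, which gives the bound on $d_P$.
\end{proof}

\begin{rem}
A centrally symmetric $m$-gon has $\delta(P)=0$, while $\delta_n(P)>0$ for $n<m/2$. So the dependence on $m$ is optimal in \eqref{eq:N} for $d=2$, and in Corollary \ref{cor:few} for $d\le3$. We do not know whether the order $m^{d-1}$ is needed for exact optimality when $d\ge3$.
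\end{rem}

\section{Complexity Analysis for Prescribed Rank}
\label{sec:complexity}

We now let $n\ge1$ be an arbitrary part of the input.

\subsection{The plane}

The elements of $\ZZ_n(\R^2)$ are the centrally symmetric polygons with at most $2n$ vertices, including segments and points. We will show that their vertices can be restricted to a set of polynomial size, even when $\delta_n(P)$ is exponentially smaller than the diameter of $P$.

\begin{thm}\label{thm:plane}
Let $d=2$. Given $P$, $n$ and $\epsilon>0$, one can find $Z\in\ZZ_n$ with $d_P(Z)\le(1+\epsilon)\delta_n(P)$ in time polynomial in the input length and $1/\epsilon$.
\end{thm}
\begin{proof}
We assume that $1/\epsilon\ge10$ is an integer and obtain the ratio $(1+\epsilon)^2(1+4\epsilon)$, which suffices after rescaling $\epsilon$. Let $Z^*\in\ZZ_n$ be optimal.

\emph{The radius and the center.} If $P$ is centrally symmetric and $m\le2n$, return $P$. Otherwise we claim that $\log(1/\delta_n(P))$ is polynomially bounded above.

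If $m>2n$, choose rational vectors of polynomial length exposing the vertices of $P$. Two of them, $y$ and $y'$, are maximized at a common vertex of $Z^*$. Then $h(y)+h(y')-h(y+y')$ vanishes for $h=h_{Z^*}$ but not for $h=h_P$.

If $P$ is not centrally symmetric, then $o(y)=h_P(y)-h_P(-y)$ is not linear. It is linear on each sector cut out by the coordinate axes and the lines spanned by edge normals. So $o(y)-y_1o(\be_1)-y_2o(\be_2)\ne0$ for some edge normal $y$, while the same expression vanishes for $Z^*$.

In both cases a nonzero rational of polynomial length is a combination of at most six values of $h_P-h_{Z^*}$, with coefficients and arguments of polynomial length. The claim follows from \eqref{eq:supp}.

Since also $\delta_n(P)\le\operatorname{diam}P$, we can list polynomially many rationals, one of which satisfies $\delta_n(P)\le r\le(1+\epsilon)\delta_n(P)$. In each coordinate, the center of $Z^*$ is within $r$ of the center of the bounding box of $P$. It is therefore within $\epsilon r$ of one of $O(\epsilon^{-2})$ grid points $c$. We run the procedure below for all pairs $(r,c)$, discard the pairs for which it fails, and keep the best output. For the analysis, take the correct pair and move the origin to $c$. Translating $Z^*$ to be centered at $0$, we have $d_P(Z^*)\le(1+\epsilon)r$.

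\emph{The candidate vertices.} Let $B_\epsilon=-B_\epsilon$ be a rational polygon with $O(1/\epsilon)$ vertices and $B\subset B_\epsilon\subset(1+\epsilon)B$. With $s=(1+2\epsilon)r$, set
\[ Q=(P+sB_\epsilon)\cap(-P+sB_\epsilon). \]
This symmetric polygon contains $Z^*+\epsilon rB$. Divide each of its edges into $2/\epsilon$ equal parts, and let $S$ be the set of division points, including the vertices.

Push the vertices of $Z^*$ radially to $\partial Q$. (If $Z^*=\{0\}$, take any antipodal pair on $\partial Q$.) We obtain at most $n$ antipodal pairs, whose convex hull $Z_1$ contains $Z^*$. Let $z$ be one of these points, and let $b$ be the endpoint of its edge farther from $z$. Move $z$ away from $b$ to the first point $z'\in S$, and move $-z$ to $-z'$. Then $|z-z'|\le\epsilon|b-z'|$, so $z\in(1-\epsilon)z'+\epsilon Q$. The convex hull $Z_2$ of the moved points thus satisfies $Z_1\subset(1-\epsilon)Z_2+\epsilon Q$.

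On the unit circle we have $h_Q-h_{Z_1}\le(1+\epsilon)s+(1+\epsilon)r=2(1+\epsilon)^2r$. Consequently
\[ h_{Z_2}\ge h_{Z_1}-\frac\epsilon{1-\epsilon}(h_Q-h_{Z_1})\ge h_{Z_1}-3\epsilon r\ge h_P-(1+4\epsilon)r. \]
So $Z_2$ meets each of the convex sets $C_j=Q\cap(p_j+(1+4\epsilon)rB_\epsilon)$. Conversely, any zonotope $Z\subset Q$ that meets every $C_j$ has $d_P(Z)\le(1+\epsilon)(1+4\epsilon)r$.

\emph{A shortest path.} Suppose that $a,b\in S$ and that the counterclockwise angle from $a$ to $b$ lies in $(0,\pi]$. The \emph{cap} of $(a,b)$ is the part of $Q$ strictly to the right of the directed line from $a$ to $b$. Call $(a,b)$ \emph{admissible} if no $C_j$ is contained in this cap or in its negative.

Let $a_0,\dots,a_k=-a_0$ be points of $S$ in counterclockwise order along half of $\partial Q$, and let $Z=\Conv\{\pm a_i\}$. Then $Q\setminus Z$ is the disjoint union of the caps of the pairs $(a_{i-1},a_i)$ and their negatives. These caps are relatively open in $Q$, and $C_j$ is connected. So $C_j$ misses $Z$ exactly when it lies in a single cap. It follows that $Z$ meets every $C_j$ if and only if all the pairs $(a_{i-1},a_i)$ are admissible.

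For each $a_0\in S$, breadth-first search finds a shortest admissible chain from $a_0$ to $-a_0$, if there is one. The polygon $Z_2$ shows that some such chain has $k\le n$, and this chain gives the required zonotope.
\end{proof}

\subsection{Dimension three and higher}

We reduce from vertex cover. Let $G$ be a graph with at least one edge, and let $k\le|V(G)|$. Following \cite{KPR13}, form $G'$ by taking two copies of each vertex and replacing each edge by the four edges between the copies of its ends. Label the vertices of $G'$ by $1,\dots,\nu$. For distinct positive integers $t_1,\dots,t_\nu$, define on $\R^2$
\[ \ell_i(x)=t_i^2-t_ix_1+x_2,\qquad L_i=\{\ell_i=0\}. \]
The lines $L_i$ and $L_j$ meet at $z_{ij}=(t_i+t_j,t_it_j)$. For $l\ne i,j$, the value $\ell_l(z_{ij})=(t_l-t_i)(t_l-t_j)$ is a nonzero integer. Call $z_{ij}$ \emph{marked} if $ij$ is an edge of $G'$. The next lemma is a variant of the reduction in \cite{KPR13}, with one line to spare.

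\begin{lem}\label{lem:cover}
One can choose $t_1,\dots,t_\nu\le\tau:=2\nu^5$ in polynomial time so that the following holds. If $2k+1$ lines cover the marked points, then $G$ has a vertex cover of size at most $k$.
\end{lem}
\begin{proof}
We choose the $t_i$ one at a time so that no line other than $L_1,\dots,L_\nu$ contains three of the points $z_{ij}$. Two such points with a common index $i$ span $L_i$, so only three disjoint pairs of indices need attention. When $t_j$ is chosen, the line through $z_{ab}$ and $z_{a'b'}$ meets $L_i$ in at most one point, for any five distinct earlier indices $a,b,a',b',i$. Thus at most $\nu^5$ values of $t_j$ are excluded, besides the earlier ones.

Now take a cover by $2k+1$ lines. For $v\in V(G)$, let $\pi_v\in\{0,\frac12,1\}$ be the fraction of the copies $i$ of $v$ for which $L_i$ is used. These lines miss $4\sum_{uv\in E(G)}(1-\pi_u)(1-\pi_v)$ marked points, and any other line covers at most two. Hence
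\[ \sum_v\pi_v+\sum_{uv\in E(G)}(1-\pi_u)(1-\pi_v)\le k+\tfrac12. \]
Select each $v$ independently with probability $\pi_v$, and add one end of every uncovered edge. This gives a vertex cover of expected size at most $k+\frac12$, so some vertex cover has size at most $k$.
\end{proof}

In the construction below, each vertex of $G'$ gives a generator. Each edge gives a low peak over the facet spanned by its two generators. A zonotope can approach this peak by splitting either of the two generators, at the cost of one unit of rank.

\begin{thm}\label{thm:hard}
For every fixed $d\ge3$ and $1\le\lambda<3/2$, it is NP-hard to distinguish $\delta_n(P)\le\theta$ from $\delta_n(P)>\lambda\theta$, given $P$, $n$ and a rational $\theta>0$. This holds even for centrally symmetric $P$.
\end{thm}
\begin{proof}
It suffices to treat $d=3$. Indeed, if $P\subset\R^3\times\{0\}\subset\R^d$, then orthogonal projection to $\R^3$ increases neither the rank of a zonotope nor its distance to $P$.

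\emph{The construction.} Fix a rational $\gamma\in(0,\frac12)$ with $\lambda(1+\gamma)\le\frac32-\gamma$. Take the $t_i$ from Lemma \ref{lem:cover} and put
\[ n=\nu+2k+1,\qquad R=10\tau(\tau+n),\qquad \theta=\frac\gamma{100R^2},\qquad M=\frac R\gamma. \]
Let $g_i=(-Mt_i,M,t_i^2)$. The parallelogram $Q_i=\Conv\{\pm g_i,\pm\theta\be_3\}$ is a zonotope with the two generators $\frac12(g_i\pm\theta\be_3)$. For each edge $ij$ of $G'$ set
\[ p_{ij}=3\theta\be_3+\sum_{l\ne i,j}\sign(\ell_l(z_{ij}))\,g_l. \]
Let $P$ be the convex hull of $\sum_iQ_i$ and the points $\pm p_{ij}$. It is centrally symmetric, and its vertices can be computed in polynomial time.

For $u\in\R^3$, write $a_i(u)=|\ip{g_i}u|$ and $b(u)=\theta|u_3|$. The support function of $\sum_iQ_i$ is $H=\sum_i\max(a_i,b)$, and
\begin{equation}\label{eq:hP}
h_P=\max\Big(H,\ \max_{ij\in E(G')}|\ip{p_{ij}}\cdot|\Big),\qquad |\ip{p_{ij}}\cdot|\le3b+\sum_{l\ne i,j}a_l.
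\end{equation}
At any $u$, at most two indices satisfy $a_i(u)<b(u)$. This is clear if $u_3=0$. Otherwise rescale to $u=(x/M,1)$, so that $\ip{g_i}u=\ell_i(x)$ and $b(u)=\theta$. The numbers $\ell_i(x)$ are the values of a monic quadratic at the integers $t_i$. Its second divided difference at any three of them equals $1$ and has coefficients of absolute value at most $1$. So one of the three values is at least $\frac13>\theta$ in absolute value.

\emph{A small cover gives $\delta_n(P)\le\theta$.} Suppose that $G$ has a vertex cover of size at most $k$. Then $G'$ has a vertex cover $S$ of size at most $2k$, and
\[ Z=[-\theta\be_3,\theta\be_3]+\sum_{i\in S}Q_i+\sum_{i\notin S}[-g_i,g_i] \]
lies in $\ZZ_n$. We have $h_Z=H+b-\sum_{i\notin S}\max(b-a_i,0)$. At most two terms of this sum are nonzero, so $|h_Z-H|\le b$. For an edge $ij$, one of $i,j$ lies in $S$, and so $h_Z\ge2b+\sum_{l\ne i,j}a_l$. By \eqref{eq:hP}, it follows that $|h_Z-h_P|\le b$. Thus $d_P(Z)\le\theta$.

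\emph{A close zonotope gives a small cover.} Suppose that $Z\in\ZZ_n$ has $d_P(Z)\le\lambda\theta$. Write $f_K(x)=h_K(x/M,1)$ and $F=\sum_i|\ell_i|$. For $|x|\le R$, the vector $(x/M,1)$ has norm at most $1+\gamma$. Hence
\begin{equation}\label{eq:close}
|f_Z(x)-f_P(x)|\le(\tfrac32-\gamma)\theta\qquad(|x|\le R).
\end{equation}
All points and segments used below lie in this disc. From \eqref{eq:hP} and the definition of $p_{ij}$ we obtain:
\begin{enumerate}
\item[(i)] $F\le f_P\le F+3\theta$ everywhere;
\item[(ii)] $f_P(x)=F(x)$ if $|\ell_l(x)|\ge2\theta$ for all $l$;
\item[(iii)] $f_P=F+3\theta$ at every marked point.
\end{enumerate}
The function $f_Z$ is an affine function plus the absolute values of $n$ affine functions. The zero sets of the nonconstant ones form a set $\mathcal L$ of at most $n$ lines. Say that a line \emph{crosses} a segment if it strictly separates the endpoints. Then $f_Z$ is affine on every segment that no line of $\mathcal L$ crosses.

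We first show that $\mathcal L$ contains a line close to each $L_i$. For $a=1,\dots,n+1$, consider the vertical segment of length $14\theta$ centered at the point $(t_i-a,-at_i)$ of $L_i$. At this point $|\ell_l|=|t_l-t_i|(t_l+a)\ge1$ for $l\ne i$, so only $\ell_i$ changes sign on the segment. The mean of $F$ at the endpoints therefore exceeds its value at the midpoint by $7\theta$. By (i) and \eqref{eq:close}, we have $-\frac32\theta\le f_Z-F\le\frac92\theta$. So $f_Z$ is not affine on the segment, and a line of $\mathcal L$ crosses it.

By the pigeonhole principle, some $L_i'\in\mathcal L$ crosses two of these $n+1$ segments. It is the zero set of a function $\ell_i'(x)=\ell_i(x)+\psi_i(x_1)$, where $\psi_i$ is affine and $|\psi_i|\le7\theta$ at two distinct integers of $[-R,R]$. It follows that
\begin{equation}\label{eq:psi}
|\text{slope of }\psi_i|\le14\theta<\tfrac12,\qquad |\psi_i|\le35R\theta<\tfrac12\ \text{ on }[-R,R].
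\end{equation}
In particular $L_1',\dots,L_\nu'$ have distinct slopes. So $\mathcal L$ has at most $2k+1$ other lines, which we call \emph{extra}.

Next we show that an extra line passes near each marked point $z_{ij}$. Choose signs $\sigma_i,\sigma_j\in\{\pm1\}$ with $\sigma_i\ell_i'(z_{ij})\ge0$ and $\sigma_j\ell_j'(z_{ij})\ge0$. Let $v$ be the vector along which $\ell_i$ and $\ell_j$ have derivatives $\sigma_i$ and $\sigma_j$. Then $|v_1|=|\sigma_i-\sigma_j|/|t_i-t_j|\le2$ and $|v|\le2\tau+3\le R$. The segment
\[ J=\{z_{ij}+sv:\ 0\le s\le4\theta/\gamma\} \]
has length at most $1/(25R)$.

By \eqref{eq:psi}, the functions $\sigma_i\ell_i'$ and $\sigma_j\ell_j'$ increase along $v$, so $L_i'$ and $L_j'$ do not cross $J$. For $l\ne i,j$, the gradient of $\ell_l$ has norm at most $R$, so $|\ell_l|\ge\frac12$ on $J$. By \eqref{eq:psi} again, $L_l'$ does not cross $J$. Note also that $F$ is affine on $J$.

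If no extra line crosses $J$, then $\chi(s)=(f_Z-F)(z_{ij}+sv)/\theta$ is affine on $[0,4\theta/\gamma]$. By (ii), (iii) and \eqref{eq:close},
\[ \chi(0)\ge\tfrac32+\gamma,\qquad \chi(2\theta)\le\tfrac32-\gamma,\qquad \chi(4\theta/\gamma)\ge-\tfrac32+\gamma. \]
But the first and third inequalities give
\[ \chi(2\theta)=(1-\tfrac\gamma2)\chi(0)+\tfrac\gamma2\chi(4\theta/\gamma)\ge\tfrac32-\tfrac\gamma2, \]
which contradicts the second. Hence every marked point is within $1/(25R)$ of an extra line.

Finally, three marked points within $1/(25R)$ of one line lie in a rectangle of area $2R\cdot2/(25R)<\frac12$. They have integer coordinates, so they are collinear. The marked points can therefore be covered by $2k+1$ lines, and Lemma \ref{lem:cover} gives a vertex cover of $G$ of size at most $k$.
\end{proof}

\end{document}
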